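\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,bm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\setlist[enumerate]{leftmargin=*,label=(\roman*)}
\newcounter{assumption}
\newcounter{proposition}
\newcounter{theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\bth}{\bm\theta}
\newcommand{\hth}{\widehat{\bm\theta}}
\newcommand{\hq}{\widehat{\bm q}}
\newcommand{\hH}{\widehat H}
\newcommand{\hg}{\widehat g}

\title{An Elementary Proof of Double Robustness and Efficiency for
Cross-Fitted Estimators of Longitudinal Win Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Win probabilities compare two treatments on an ordinal scale without assigning scores to its categories. Liu, Kudela, Gamalo, and Kundu (2026) proved double robustness and efficiency for three cross-fitted estimators of longitudinal win probabilities: augmented inverse-probability weighting (AIPW), and multinomial targeted maximum likelihood estimation (TMLE) with either fold-specific or pooled targeting. Their proof uses a lower bound on the Hessian of the targeting loss, convergence rates for the targeted regressions, and an entropy-based maximal inequality. We prove the same theorem, under the same assumptions, with none of these. The main observation is that a single score equation, the one for the category with the smallest fluctuation coefficient, bounds the whole fluctuation vector by an explicit multiple of the AIPW correction. This bound is deterministic and global. The remaining work is a mean--variance calculation, made uniform in the fluctuation by the fundamental theorem of calculus. All three estimators then follow by substitution into one inequality.
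\end{abstract}

\noindent\textbf{Keywords:} Cross-fitting; double robustness; multinomial fluctuation; targeted maximum likelihood estimation; win probability.

\section{Introduction}
\label{sec:introduction}

A patient's condition is often recorded at several visits on an ordered scale, such as a Desirability of Outcome Ranking \citep{evans2015}. Two treatments can then be compared at each visit by the chance that a patient given one does better than a different patient given the other. With observational data, this win probability must be adjusted for confounding. \citet{liu2026} do so with AIPW and with two versions of a multinomial TMLE. Their main theorem states that each estimator is consistent when the product of the two nuisance errors vanishes, and efficient when both errors vanish and their product is \(o_p(n^{-1/2})\). The difficulty lies in the targeting step. TMLE fits a fluctuation parameter on the same observations that it then averages over, so cross-fitting no longer makes the fitted functions independent of the evaluation data. Moreover, the fluctuation need not be small when the outcome model is wrong. This paper gives a short treatment of both problems.

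The methods have a long history. AIPW goes back to \citet{robins1994}, the efficiency bound for treatment effects to \citet{hahn1998}, and TMLE to \citet{vanderlaanrubin2006}. Cross-fitted AIPW is analyzed by conditioning on the training sample and computing a mean and a variance \citep{chernozhukov2018,kennedy2024}. For cross-fitted TMLE, the standard argument takes convergence of the fluctuation as a hypothesis and applies a maximal inequality based on an entropy integral \citep{zheng2010,levy2018}. More recently, \citet{karim2026} treats pooled logistic targeting in surveys, with one coefficient per arm and consistent outcome fits.

The closest work is the proof in Appendix B.2 of \citet{liu2026}, the only proof of their theorem that we know. It confines the fluctuation to a cube, bounds the fluctuated probabilities and then the Hessian from below on that cube, and integrates the Hessian to obtain a rate for the fluctuation. It converts this into \(L_2\) rates for the targeted regressions. It then bounds an empirical-process remainder and a von Mises remainder for each estimator, using the entropy inequality for the former.

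We simplify this argument in two ways. First, we replace the curvature analysis by the inequality \(e^u\geq1+u\) and one score equation. The same display gives existence, boundedness, and the rate of the fluctuation. Second, we bound the error of the augmented mean at all values of the fluctuation at once, using only first and second moments. No rate for the targeted regressions is needed, and no result from empirical-process theory is used.

Several ingredients are borrowed. The estimators and the theorem are those of \citet{liu2026}. We also keep their high-probability event, their plan of comparing the fluctuation with the initial score and controlling its effect through a gradient, and their final bilinear expansion. They use extreme coordinates to show that the loss is coercive, and inspecting likelihood equations at an extreme coordinate is familiar from paired-comparison and random-graph models \citep{simons1999,chatterjee2011}. Bounding a random supremum by integrals of derivatives is the classical Sobolev device, used in statistics by \citet{yoshida2011} among others; we prove the simple case that we need.

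Section~\ref{sec:targets} introduces the estimands. Section~\ref{sec:estimation} gives the estimators, the theorem, and the two inequalities behind it, and Section~\ref{sec:discussion} discusses their scope. The appendices contain all proofs.

\section{Estimands and identification}
\label{sec:targets}

We observe \(n\) independent copies of \(O=\{X,A,Y(1),\ldots,Y(T)\}\sim P_0\). Here \(X\) is a baseline covariate vector, \(A\) is a binary treatment, and \(Y(t)\in\{1,\ldots,K\}\), \(K\geq2\), is the outcome at visit \(t\), with potential values \(Y^0(t)\) and \(Y^1(t)\). Higher categories are better, and dependence across visits is unrestricted. For independent participants \(i\) and \(j\), the win probability is
\[
\psi_t=\Prb\{Y_i^1(t)>Y_j^0(t)\}+\tfrac12\Prb\{Y_i^1(t)=Y_j^0(t)\}.
\]
The targets are \(\bm\psi=(\psi_1,\ldots,\psi_T)^\top\) and \(\Psi_\omega=\sum_t\omega_t\psi_t\), where the fixed weights \(\omega_t\geq0\) sum to one. Put \(\pi_a(x)=\Prb(A=a\mid X=x)\) and \(\pi=\pi_1\).

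\refstepcounter{assumption}\label{assump:identification}
\paragraph{Assumption \theassumption{} (Identification)}
The following hold at every visit.
\begin{enumerate}
\item There is no interference between participants, and \(Y(t)=Y^A(t)\).
\item Given \(X\), treatment is independent of \(\{Y^0(t),Y^1(t)\}\).
\item There is a constant \(c\in(0,1/2)\) with \(\pi(X)\in[c,1-c]\) almost surely.
\end{enumerate}

Let \(\bm Z_t\) have coordinates \(I\{Y(t)=k\}\), \(k=1,\ldots,K\), and set
\[
\bm q_{at}(x)=\E(\bm Z_t\mid A=a,X=x),
\qquad
\bm p_{at}=\E\,\bm q_{at}(X).
\]
Let \(W\) be the \(K\times K\) matrix with entries \(I(k>\ell)+\tfrac12I(k=\ell)\).

\refstepcounter{proposition}\label{prop:identification}
\paragraph{Proposition \theproposition{} (Identification; \citealp{liu2026})}
Assumption~\ref{assump:identification} implies \(\psi_t=\bm p_{1t}^\top W\bm p_{0t}\).

\medskip\noindent
The standard argument is recalled in Appendix~\ref{app:identification}.

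\section{Estimation}
\label{sec:estimation}

We write \(P_nf\) for the sample average of \(f\), and \(P_0f\) for its mean at a new observation with any fitted functions held fixed. The symbol \(\|\cdot\|_2\) is the \(L_2(P_0)\) norm, and \(|\cdot|\) is the maximum norm of a vector.

\subsection{Efficient influence functions}

In the nonparametric model, \(\bm p_{at}\) and \(\psi_t\) have the efficient influence functions
\begin{equation}
\bm\varphi_{at}
=\frac{I(A=a)}{\pi_a(X)}\{\bm Z_t-\bm q_{at}(X)\}+\bm q_{at}(X)-\bm p_{at},
\qquad
\phi_t=\bm\varphi_{1t}^\top W\bm p_{0t}+\bm p_{1t}^\top W\bm\varphi_{0t}.
\label{eq:eif}
\end{equation}
Those of \(\bm\psi\) and \(\Psi_\omega\) are \(\bm\phi=(\phi_1,\ldots,\phi_T)^\top\) and \(\phi_\omega=\sum_t\omega_t\phi_t\). These formulas are known, and Appendix~\ref{app:influence} verifies them for completeness.

\subsection{Cross-fitted estimators}

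Split the participants into folds \(I_1,\ldots,I_V\) of sizes \(n_v\). Let \(\lambda_v=n_v/n\), let \(P_v\) be the average over \(I_v\), and let \(v(i)\) be the fold of participant \(i\). The records outside \(I_v\) supply estimates \(\widehat\pi^{(-v)}\) and \(\hq_{at}^{(-v)}\). The former is clipped to \([\varepsilon,1-\varepsilon]\) for a fixed \(\varepsilon\in(0,c]\), and we set \(\widehat\pi_1^{(-v)}=\widehat\pi^{(-v)}\) and \(\widehat\pi_0^{(-v)}=1-\widehat\pi^{(-v)}\). Each method \(r\) produces fold estimates \(\widehat{\bm p}_{at}^{\,r,v}\), from which
\[
\widehat{\bm p}_{at}^{\,r}=\sum_v\lambda_v\widehat{\bm p}_{at}^{\,r,v},
\qquad
\widehat\psi_t^{\,r}=(\widehat{\bm p}_{1t}^{\,r})^\top W\widehat{\bm p}_{0t}^{\,r},
\qquad
\widehat\Psi_\omega^{\,r}=\sum_t\omega_t\widehat\psi_t^{\,r}.
\]

The fold estimates are computed separately for each arm and visit. When \(a\) and \(t\) are fixed, we drop them from the notation and abbreviate
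\[
g=\pi_a(X),\qquad
\hg_v=\widehat\pi_a^{(-v)}(X),\qquad
H=\frac{I(A=a)}{g},\qquad
\hH_v=\frac{I(A=a)}{\hg_v},\qquad
\hq_v=\hq_{at}^{(-v)}(X).
\]

\subsubsection{AIPW}

AIPW adds a weighted mean residual \(\bm S_v\) to the plug-in estimate:
\[
\widehat{\bm p}^{\,\mathrm{AIPW},v}=P_v\hq_v+\bm S_v,
\qquad
\bm S_v=P_v\{\hH_v(\bm Z-\hq_v)\}.
\]

\subsubsection{Multinomial TMLE}

For \(\bth\in\mathbb R^{K-1}\), with the convention \(\theta_K=0\), define the fluctuated probability vector \(\hq_v^{\bth}\) and its loss by
\begin{equation}
\widehat q_{v,k}^{\,\bth}
=\frac{\widehat q_{v,k}\exp(\theta_k/\hg_v)}
{\sum_{\ell=1}^K\widehat q_{v,\ell}\exp(\theta_\ell/\hg_v)},
\qquad
L_v(\bth)=-P_v\bigl\{I(A=a)\log\widehat q_{v,Y(t)}^{\,\bth}\bigr\}.
\label{eq:fluct}
\end{equation}
Fold-specific targeting (TMLE) takes \(\hth_v\) to minimize \(L_v\). Pooled targeting (TMLE-P) takes every \(\hth_v\) equal to one minimizer of \(\sum_v\lambda_vL_v\). In both cases,
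\[
\widehat{\bm p}^{\,r,v}=P_v\hq_v^{\hth_v}.
\]
We will show that minimizers exist with probability tending to one. On the remaining event, the estimators may be defined arbitrarily.

\subsection{Consistency and efficiency}

The errors of the initial fits are measured by
\[
a_{n,v}=\|\widehat\pi^{(-v)}-\pi\|_2,
\qquad
b_{n,v}=\max_{a,t,k}\|\widehat q_{at,k}^{(-v)}-q_{at,k}\|_2,
\]
with averages \(a_n=\sum_v\lambda_va_{n,v}\) and \(b_n=\sum_v\lambda_vb_{n,v}\). The relevant product is
\[
\rho_n^r=\sum_v\lambda_va_{n,v}b_{n,v}\quad\text{for AIPW and TMLE},
\qquad
\rho_n^r=a_nb_n\quad\text{for TMLE-P}.
\]
The regularity conditions are those of \citet{liu2026} and are listed as Assumption~\ref{assump:estimation} in Appendix~\ref{app:conditions}. They require balanced folds and initial fits that are probability vectors. For targeting, they also require that every category has positive probability in each arm, and that the initial predictions at the observed covariates are at least some \(\delta>0\).

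\refstepcounter{theorem}\label{thm:main}
\paragraph{Theorem \thetheorem{} (Consistency and efficiency; \citealp[Theorem~1]{liu2026})}
Let Assumptions~\ref{assump:identification} and~\ref{assump:estimation} hold, and let \(r\) be AIPW, TMLE, or TMLE-P.
\begin{enumerate}
\item \textbf{Consistency.}
If \(\rho_n^r=o_p(1)\), then \(\widehat{\bm p}_{at}^{\,r}\xrightarrow{p}\bm p_{at}\) for all \(a,t\), and \(\widehat{\bm\psi}^{\,r}\xrightarrow{p}\bm\psi\) and \(\widehat\Psi_\omega^{\,r}\xrightarrow{p}\Psi_\omega\).

\item \textbf{Efficiency.}
If \(a_n=o_p(1)\), \(b_n=o_p(1)\), and \(\rho_n^r=o_p(n^{-1/2})\), then, for all \(a,t\),
\begin{gather*}
\widehat{\bm p}_{at}^{\,r}-\bm p_{at}=P_n\bm\varphi_{at}+o_p(n^{-1/2}),\\
\widehat{\bm\psi}^{\,r}-\bm\psi=P_n\bm\phi+o_p(n^{-1/2}),
\qquad
\widehat\Psi_\omega^{\,r}-\Psi_\omega=P_n\phi_\omega+o_p(n^{-1/2}),
\end{gather*}
and these estimators attain the semiparametric efficiency bounds. AIPW and TMLE also satisfy \(\widehat{\bm p}_{at}^{\,r,v}-\bm p_{at}=P_v\bm\varphi_{at}+o_p(n^{-1/2})\) for every \(v\), whereas TMLE-P need not.
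\end{enumerate}

Appendix~\ref{app:proof} contains the proof, which rests on two inequalities. For the first, suppose that each category occurs in arm \(a\) in at least a fraction \(m\) of the targeting sample. Then
\begin{equation}
|\hth|\leq\frac{|\bm S|}{\delta m},
\label{eq:size}
\end{equation}
where \(\bm S\) is the AIPW correction on that sample: \(\bm S_v\) for TMLE and \(\sum_v\lambda_v\bm S_v\) for TMLE-P. The reason is that the category with the smallest coefficient loses probability for every participant, by a factor of at least \(1+\delta|\hth|\). These losses cannot cancel, and the score equation says that their weighted average is at most \(|\bm S|\).

The second inequality concerns the augmented mean
\[
\bm M_v(\bth)=P_v\bigl\{\hq_v^{\bth}+\hH_v(\bm Z-\hq_v^{\bth})\bigr\}.
\]
Put \(\alpha_v=a_{n,v}+n^{-1/2}\) and \(\beta_v=b_{n,v}+n^{-1/2}\). For each fixed \(B\geq1\), there is a random variable \(U_v=O_p(1)\), not depending on \(\bth\), such that
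\begin{equation}
|\bm M_v(\bth)-\bm p-P_v\bm\varphi|
\leq U_v\,\alpha_v(\beta_v+|\bth|)
\qquad\text{for all }|\bth|\leq B.
\label{eq:uniform}
\end{equation}
Each of the three estimators equals \(\sum_v\lambda_v\bm M_v(\hth_v)\), with \(\hth_v=\bm0\) for AIPW. The theorem follows by inserting~\eqref{eq:size} into~\eqref{eq:uniform}. Since~\eqref{eq:uniform} holds for all \(\bth\) in the cube simultaneously, it does not matter how \(\hth_v\) depends on the data.

\section{Discussion}
\label{sec:discussion}

Reading the size of the fluctuation from one score equation gives a better constant as well as a shorter proof. The curvature argument of \citet{liu2026}, which does not aim at good constants, yields the Euclidean analogue of~\eqref{eq:size} with a multiplier exceeding \((Km)^{-1}\delta^{-2-8/(m\varepsilon)}\). The multiplier in~\eqref{eq:size} is \((\delta m)^{-1}\) and does not involve the clipping threshold. Its right side can also be computed before targeting. \citet{qiu2024} observed very large fluctuations with rare outcomes and proposed their size as a diagnostic. For the present estimator, \eqref{eq:size} shows that a large fluctuation requires a rare category, a small initial prediction, or a large AIPW correction.

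The constants behind~\eqref{eq:uniform} are crude and grow quickly with \(K\) and \(B\). This is harmless for Theorem~\ref{thm:main}, in which both are fixed, but a growing number of categories would call for a finer argument. We have not revisited the variance corrections under misspecification in Propositions~2 and~3 of \citet{liu2026}, which are separate from their main theorem.

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{prop:identification}}
\label{app:identification}

By Assumption~\ref{assump:identification}, \(q_{at,k}(X)=\Prb\{Y^a(t)=k\mid A=a,X\}=\Prb\{Y^a(t)=k\mid X\}\), so \(\bm p_{at}\) is the distribution of \(Y^a(t)\). The independent pair \(\{Y_i^1(t),Y_j^0(t)\}\) therefore takes the value \((k,\ell)\) with probability \(p_{1t,k}\,p_{0t,\ell}\). Summing against the entries of \(W\) gives the claim.
\hfill\(\square\)

\section{Double robustness and efficiency}

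\subsection{Efficient influence functions}
\label{app:influence}

The model consists of all laws of \(O\) whose propensity is bounded away from zero and one. We use the usual definitions \citep[Section~25.3]{vandervaart1998}: the efficient influence function is the element of the closed linear span of the scores that represents the pathwise derivative, and the efficiency bound is its covariance.

For bounded \(h\) with \(P_0h=0\), let \(dP^{s}=(1+sh)\,dP_0\). For small \(s\) this law is in the model, and its weight \(H^s=I(A=a)/P^s(A=a\mid X)\) equals \(H+O(s)\) uniformly. Conditioning on \(X\) gives \(\bm p(P^s)=P^s\{\bm q+H^s(\bm Z-\bm q)\}\), where \(\bm q\) is still the regression under \(P_0\). Hence
\[
\bm p(P^s)-\bm p
=P^s\bm\varphi+P^s\{(H^s-H)(\bm Z-\bm q)\}
=sP_0(h\bm\varphi)+O(s^2),
\]
because both integrands have mean zero under \(P_0\). The scores \(h\) are dense among the mean-zero functions in \(L_2(P_0)\), so \(\bm\varphi\) is the efficient influence function of \(\bm p\). The product rule gives \(\phi_t\) in~\eqref{eq:eif}, and linearity gives \(\bm\phi\) and \(\phi_\omega\).
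\hfill\(\square\)

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsubsection{Regularity conditions}
\label{app:conditions}

\refstepcounter{assumption}\label{assump:estimation}
\paragraph{Assumption \theassumption{} (Estimation conditions)}
\begin{enumerate}
\item \textbf{All estimators.}
The integers \(K\), \(T\), and \(V\geq2\) are fixed. The folds are chosen independently of the data, and \(\lambda_v\to1/V\). Each \(\hq_{at}^{(-v)}(X)\) is almost surely a probability vector.

\item \textbf{Targeted estimators only.}
All the probabilities \(P_0\{A=a,Y(t)=k\}\) are positive. For some fixed \(\delta\in(0,1/K)\), with probability tending to one,
\(\widehat q_{at,k}^{(-v(i))}(X_i)\geq\delta\) for all \(i,a,t,k\).
\end{enumerate}

\subsubsection{Proof}

Fix an arm \(a\) and a visit \(t\) until Step 4. Note that \(g\) and \(\hg_v\) lie in \([\varepsilon,1]\).

\paragraph{Step 1: One score equation bounds the fluctuation}
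This step concerns only TMLE and TMLE-P. Let \(m=\frac12\min_kP_0\{A=a,Y(t)=k\}\). By Assumption~\ref{assump:estimation}(ii) and the law of large numbers, with probability tending to one all initial predictions at the observed covariates are at least \(\delta\), and \(P_vI\{A=a,Y(t)=k\}\geq m\) for all \(v,k\). We prove~\eqref{eq:size} on this event.

Let \(\bar P\) be the average over the targeting sample, that is, \(P_v\) for TMLE and \(P_n\) for TMLE-P. We omit the index \(v\), each participant being evaluated with the fits for their own fold. Thus the loss is \(L(\bth)=-\bar P\{I(A=a)\log\widehat q_{Y(t)}^{\,\bth}\}\), and \(\bm S=\bar P\{\hH(\bm Z-\hq)\}\).

Given \(\bth\), let \(\theta_j\) be the smallest of \(\theta_1,\ldots,\theta_K\). Since \(\theta_K=0\), we have \(\max_k(\theta_k-\theta_j)\geq|\bth|\). Using \(\hg\leq1\) and \(e^u\geq1+u\), we obtain, for every participant,
\begin{equation}
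\frac{\widehat q_j}{\widehat q_j^{\,\bth}}
=\sum_k\widehat q_k\,e^{(\theta_k-\theta_j)/\hg}
\geq1+\sum_k\widehat q_k(\theta_k-\theta_j)
\geq1+\delta|\bth|.
\label{eq:shrink}
\end{equation}
The terms of the loss are nonnegative, so keeping only those with \(Y(t)=j\) gives \(L(\bth)\geq m\log(1+\delta|\bth|)\). The continuous function \(L\) therefore attains its minimum. At any minimizer \(\hth\),
\begin{equation}
\bar P(\hH\hq^{\hth})=\bar P(\hH\bm Z).
\label{eq:score}
\end{equation}
Indeed, the first \(K-1\) coordinates state that \(\nabla L(\hth)=\bm0\), and the last follows because the coordinates on each side sum to \(\bar P\hH\). Now take \(\bth=\hth\) in~\eqref{eq:shrink}, multiply by \(\hH\widehat q_j^{\,\hth}\), average, and apply coordinate \(j\) of~\eqref{eq:score}:
\[
(1+\delta|\hth|)\,\bar P(\hH Z_j)\leq\bar P(\hH\widehat q_j)=\bar P(\hH Z_j)-S_j.
\]
Since \(\bar P(\hH Z_j)\geq m\), this proves~\eqref{eq:size}.

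\paragraph{Step 2: A bound for all fluctuations at once}
We prove~\eqref{eq:uniform} and \(\bm S_v=O_p(\beta_v)\). This step uses neither Assumption~\ref{assump:estimation}(ii) nor the event of Step 1. Let \(\E_v\) denote expectation given the fold assignment and the training data and fits for fold \(v\). We write \(\lesssim\) for an inequality that holds for large \(n\) up to a constant depending only on \(K,V,\varepsilon,B\). If \(f\) is fixed by this conditioning, then \(P_vf\) has conditional mean \(P_0f\) and conditional variance at most \(\|f\|_2^2/n_v\). Therefore
\[
\E_v|P_vf|\leq|P_0f|+n_v^{-1/2}\|f\|_2.
\]
For each category \(k\), and any function \(h(X)\) fixed by the conditioning, this yields
\begin{align}
\E_v|S_{v,k}|&\lesssim\beta_v,
\label{eq:moment-score}\\
\E_v\bigl|P_v\{(\hH_v-H)(Z_k-q_k)\}\bigr|&\lesssim a_{n,v}n^{-1/2},
\label{eq:moment-weight}\\
\E_v\bigl|P_v\{(1-\hH_v)h\}\bigr|&\lesssim\alpha_v\|h\|_2.
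\label{eq:moment-balance}
\end{align}
In~\eqref{eq:moment-score}, the integrand is bounded by \(1/\varepsilon\) and has mean \(P_0\{\hH_v(q_k-\widehat q_{v,k})\}\). In~\eqref{eq:moment-weight}, it has mean zero and is bounded by \(|\hg_v-g|/\varepsilon^2\). In~\eqref{eq:moment-balance}, it is bounded by \(|h|/\varepsilon\) and has mean \(P_0\{h(\hg_v-g)/\hg_v\}\), to which we apply Cauchy--Schwarz. Markov's inequality and~\eqref{eq:moment-score} give \(\bm S_v=O_p(\beta_v)\).

Expanding the definitions gives the identity
\begin{equation}
M_{v,k}(\bth)-p_k-P_v\varphi_k=R_k+F_k(\bth)-F_k(\bm0),
\label{eq:identity}
\end{equation}
where
\[
R_k=P_v\{(\hH_v-H)(Z_k-q_k)\}+P_v\{(1-\hH_v)(\widehat q_{v,k}-q_k)\},
\qquad
F_k(\bth)=P_v\{(1-\hH_v)\widehat q_{v,k}^{\,\bth}\}.
\]
By~\eqref{eq:moment-weight} and~\eqref{eq:moment-balance}, \(\E_v|R_k|\lesssim\alpha_v\beta_v\).

It remains to bound the increment of \(F_k\) on the cube \(Q=[-B,B]^{K-1}\). A smooth function \(f\) on \([-B,B]\) satisfies
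\[
\max|f|\leq\min|f|+\int_{-B}^B|f'|\leq\int_{-B}^B(|f|+|f'|).
\]
Apply this to \(\partial_jF_k\) in each coordinate in turn. Together with the mean value theorem, it gives, for all \(\bth\in Q\),
\begin{equation}
|F_k(\bth)-F_k(\bm0)|\leq|\bth|\,D_k,
\qquad
D_k=\sum_{j<K}\ \sum_{\sigma\subseteq\{1,\ldots,K-1\}}\int_Q|\partial_\sigma\partial_jF_k(\bm u)|\,d\bm u,
\label{eq:increment}
\end{equation}
where \(\partial_\sigma\) differentiates once in each coordinate in \(\sigma\). From~\eqref{eq:fluct},
\[
\partial_j\widehat q_{v,k}^{\,\bm u}
=\widehat q_{v,k}^{\,\bm u}\{I(j=k)-\widehat q_{v,j}^{\,\bm u}\}/\hg_v.
\]
By induction, \(\partial_\sigma\partial_j\widehat q_{v,k}^{\,\bm u}\) is a fixed polynomial in \(1/\hg_v\) and the probabilities \(\widehat q_{v,\ell}^{\,\bm u}\), so it is bounded by a constant depending only on \(K\) and \(\varepsilon\). Taking it as \(h\) in~\eqref{eq:moment-balance} gives \(\E_v|\partial_\sigma\partial_jF_k(\bm u)|\lesssim\alpha_v\) at each nonrandom \(\bm u\). By Tonelli's theorem, \(\E_vD_k\lesssim\alpha_v\).

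Equations~\eqref{eq:identity} and~\eqref{eq:increment} now give~\eqref{eq:uniform} with
\[
U_v=\sum_k\left(\frac{|R_k|}{\alpha_v\beta_v}+\frac{D_k}{\alpha_v}\right).
\]
Because \(\alpha_v\) and \(\beta_v\) are fixed by the conditioning, \(\E U_v\lesssim1\), and so \(U_v=O_p(1)\).

\paragraph{Step 3: Substitution of the fitted fluctuations}
For AIPW, set \(\hth_v=\bm0\) and \(B=1\). For the targeted estimators, work on the event of Step 1 and take \(B=1/(\varepsilon\delta m)\). Since \(|\bm S|\leq1/\varepsilon\), inequality~\eqref{eq:size} ensures that \(|\hth_v|\leq B\).

For AIPW by definition, and for TMLE by~\eqref{eq:score}, we have \(\widehat{\bm p}^{\,r,v}=\bm M_v(\hth_v)\). In both cases \(|\hth_v|=O_p(\beta_v)\) by Steps 1 and 2, so~\eqref{eq:uniform} gives
\begin{equation}
\widehat{\bm p}^{\,r,v}-\bm p=P_v\bm\varphi+O_p(\alpha_v\beta_v).
\label{eq:fold}
\end{equation}
After pooling, the remainder is \(O_p(\sum_v\lambda_v\alpha_v\beta_v)\).

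For TMLE-P, \eqref{eq:score} gives \(\widehat{\bm p}^{\,r}=\sum_v\lambda_v\bm M_v(\hth)\). Put \(\bar\alpha=\sum_v\lambda_v\alpha_v\) and \(\bar\beta=\sum_v\lambda_v\beta_v\). Then \(|\hth|=O_p(\bar\beta)\) by Steps 1 and 2, and \(\beta_v\leq\bar\beta/\lambda_v\). By~\eqref{eq:uniform}, the pooled remainder is \(O_p(\bar\alpha\bar\beta)\).

Multiplying out either remainder gives, for all three methods,
\begin{equation}
\widehat{\bm p}^{\,r}-\bm p
=P_n\bm\varphi+O_p\{\rho_n^r+(a_n+b_n)n^{-1/2}+n^{-1}\}.
\label{eq:pooled}
\end{equation}
The function \(\bm\varphi\) is bounded and centered, so \(P_n\bm\varphi=O_p(n^{-1/2})\). Also \(a_n,b_n\leq1\). Hence \(\widehat{\bm p}^{\,r}\xrightarrow{p}\bm p\) under the hypothesis of (i), and the remainder in~\eqref{eq:pooled} is \(o_p(n^{-1/2})\) under those of (ii). In the latter case, for AIPW and TMLE, \(\sum_v\lambda_v\alpha_v\beta_v=o_p(n^{-1/2})\). Each \(\alpha_v\beta_v\) is then \(o_p(n^{-1/2})\), and~\eqref{eq:fold} is the claimed expansion within folds.

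\paragraph{Step 4: Win probabilities}
With \(\bm\Delta_{at}=\widehat{\bm p}_{at}^{\,r}-\bm p_{at}\), Proposition~\ref{prop:identification} gives
\[
\widehat\psi_t^{\,r}-\psi_t
=\bm\Delta_{1t}^\top W\bm p_{0t}+\bm p_{1t}^\top W\bm\Delta_{0t}+\bm\Delta_{1t}^\top W\bm\Delta_{0t}.
\]
In case (i), this is \(o_p(1)\). In case (ii), the first two terms sum to \(P_n\phi_t+o_p(n^{-1/2})\), and the third is \(O_p(n^{-1})\). The statements for \(\bm\psi\) and \(\Psi_\omega\) follow because there are finitely many visits. By the central limit theorem, the limiting covariances are those of \(\bm\varphi_{at}\), \(\bm\phi\), and \(\phi_\omega\), which are the efficiency bounds by Appendix~\ref{app:influence}. The example in Appendix~\ref{app:example} establishes the final clause of the theorem.
\hfill\(\square\)

\subsection{Failure of the within-fold expansion under pooled targeting}
\label{app:example}

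Let \(K=V=2\), let \(X\) be constant, and let \(\pi=\widehat\pi^{(-v)}=1/2\) and \(\bm q_{at}=(1/2,1/2)^\top\). Take the initial log odds of category 1 to be \(n^{-1/4}\) in fold 1 and zero in fold 2. Then \(a_n=0\) and \(b_n\to0\), and the hypotheses of Theorem~\ref{thm:main}(ii) hold with \(\delta=1/4\). Pooled targeting adds the same number to both log odds, so the log odds of the two fold estimates still differ by \(n^{-1/4}\). The two estimates therefore cannot both equal \(1/2+O_p(n^{-1/2})\).

\begin{thebibliography}{99}

\bibitem[Chatterjee et~al.(2011)]{chatterjee2011}
Chatterjee, S., Diaconis, P., and Sly, A. (2011).
Random graphs with a given degree sequence.
\emph{Annals of Applied Probability} 21, 1400--1435.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018).
Double/debiased machine learning for treatment and structural parameters.
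\emph{Econometrics Journal} 21, C1--C68.

\bibitem[Evans et~al.(2015)]{evans2015}
Evans, S.~R., Rubin, D., Follmann, D., et~al. (2015).
Desirability of outcome ranking (DOOR) and response adjusted for duration of antibiotic risk (RADAR).
\emph{Clinical Infectious Diseases} 61, 800--806.

\bibitem[Hahn(1998)]{hahn1998}
Hahn, J. (1998).
On the role of the propensity score in efficient semiparametric estimation of average treatment effects.
\emph{Econometrica} 66, 315--331.

\bibitem[Karim(2026)]{karim2026}
Karim, M.~E. (2026).
Cross-fitting for adjusted group comparisons in surveys with one sampled cluster per stratum.
arXiv:2612.16125.

\bibitem[Kennedy(2024)]{kennedy2024}
Kennedy, E.~H. (2024).
Semiparametric doubly robust targeted double machine learning: a review.
In \emph{Handbook of Statistical Methods for Precision Medicine}. Chapman and Hall/CRC. arXiv:2203.06469.

\bibitem[Levy(2018)]{levy2018}
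Levy, J. (2018).
An easy implementation of CV-TMLE.
arXiv:1811.04573.

\bibitem[Liu et~al.(2026)]{liu2026}
Liu, S., Kudela, M., Gamalo, M., and Kundu, P. (2026).
Doubly robust estimation and inference for longitudinal win probabilities with ordinal outcomes in observational studies.
arXiv:2610.27372.

\bibitem[Qiu(2024)]{qiu2024}
Qiu, H. (2024).
Non-plug-in estimators could outperform plug-in estimators: a cautionary note and a diagnosis.
arXiv:2408.10091.

\bibitem[Robins et~al.(1994)]{robins1994}
Robins, J.~M., Rotnitzky, A., and Zhao, L.~P. (1994).
Estimation of regression coefficients when some regressors are not always observed.
\emph{Journal of the American Statistical Association} 89, 846--866.

\bibitem[Simons and Yao(1999)]{simons1999}
Simons, G. and Yao, Y.-C. (1999).
Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons.
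\emph{Annals of Statistics} 27, 1041--1060.

\bibitem[van~der Laan and Rubin(2006)]{vanderlaanrubin2006}
van~der Laan, M.~J. and Rubin, D. (2006).
Targeted maximum likelihood learning.
\emph{International Journal of Biostatistics} 2, Article 11.

\bibitem[van~der Vaart(1998)]{vandervaart1998}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Yoshida(2011)]{yoshida2011}
Yoshida, N. (2011).
Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations.
\emph{Annals of the Institute of Statistical Mathematics} 63, 431--479.

\bibitem[Zheng and van~der Laan(2010)]{zheng2010}
Zheng, W. and van~der Laan, M.~J. (2010).
Asymptotic theory for cross-validated targeted maximum likelihood estimation.
U.C. Berkeley Division of Biostatistics Working Paper 273.

\end{thebibliography}

\end{document}
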